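# THE COST OF AN UNKNOWN DRIFT IN SEQUENCES OF STOCHASTIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

Kaňková [4] studied a sequence of stochastic programs driven by a random walk with an unknown drift. She showed that a strongly consistent estimate of the drift makes the time average of the errors tend to zero. In her model one trajectory plays two roles: it supplies the estimate, and it determines the problem to be solved. We ask what this double role costs.

We assume that the noise has a known density and finite variance, and that the rewards are Lipschitz in the next state. The total optimality gap over $M$ stages is averaged over the drifts in a ball not containing the origin. We prove that the least attainable gap, for the worst sequence of problems, has the order of $1+\sum_{N\le M}\sqrt N\,V_N$, where $V_N$ is the quadratic risk of Pitman's estimator [6]. Neither concavity of the rewards nor smoothness of the density is needed. For gamma noise the gap stays bounded exactly when the shape parameter is below $4/3$.

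If the problem does not depend explicitly on time, the order is unchanged in dimension two or more. In dimension one it drops to at most $\log M$, and it equals $\log M$ exactly when the Fisher information is finite. For time-dependent problems in dimension one we also find the exact coefficient of $\sqrt M$.

## 1. INTRODUCTION

Let $E_s$ be the $s$-dimensional Euclidean space with norm $|\cdot|$. Let $\zeta_1,\zeta_2,\dots$ be independent random vectors in $E_s$ with a common known density $f$, with $\mathsf E\zeta_1=0$ and $\sigma^2=\mathsf E|\zeta_1|^2<\infty$. For an unknown $a\in E_s$ put

$$\eta^j=a+\zeta_j,\qquad Z_N=\zeta_1+\dots+\zeta_N,\qquad \xi^N=Na+Z_N .$$

After observing $\eta^1,\dots,\eta^N$, one chooses $x\in X^N(\xi^N)$ and receives $g^N(x,\xi^N,\xi^{N+1})$. This is the scheme of [4, Section 5], with the index shifted by one. A *model* is a sequence $(g^N,X^N)_{N\ge1}$ such that, for some $n$,

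i) $g^N(x,z,z')$ is continuous on $E_n\times E_s\times E_s$ and Lipschitz in $z'$ with constant 1;

ii) $X^N$ is a Borel measurable mapping of $E_s$ into the nonempty compact subsets of $E_n$.

The model is *homogeneous* if $g^N$ and $X^N$ do not depend on $N$. We write

$$h^N(x,z,a)=\mathsf E\,g^N(x,z,z+a+\zeta_1),\qquad v^N(z,a)=\max_{x\in X^N(z)}h^N(x,z,a).$$

The function $h^N$ is continuous, and both $h^N$ and $v^N$ are 1-Lipschitz in $a$. We fix a Borel maximizer $\bar x^N(z,a)$, which exists by [1, Theorem 18.19].

A *rule* selects $x^N\in X^N(\xi^N)$ as a measurable function of $\eta^1,\dots,\eta^N$ and of an independent random element $\omega$. Its optimality gaps are

$$d_N=v^N(\xi^N,a)-h^N(x^N,\xi^N,a)\ge0,\qquad D_M=\sum_{N=1}^M d_N .$$

A rule can be tuned to any one value of $a$, so we average over $a$. Let $A$ be a closed ball of positive radius with $0\notin A$. The symbols $\mathsf P_A$ and $\mathsf E_A$ mean that $a$ is uniform on $A$ and independent of the noise and of $\omega$. Define

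$$R_M=\sup_{\text{models}}\ \inf_{\text{rules}}\ \mathsf E_A D_M ,$$

and define $R_M^{\rm hom}$ in the same way with homogeneous models only.

Let $V_N$ be the least mean square error of a translation equivariant estimate of $a$ from $N$ observations. Lemma 1 and Theorem 1 of [4] give $d_N\le2|\hat a-a|$ when an estimate $\hat a$ is substituted for $a$. Hence $R_M\le2\sum_{N\le M}\sqrt{V_N}$.

One expects averaging to improve this bound, since few drifts lie near a point where the optimal decision changes abruptly. But the problem at stage $N$ depends on $\xi^N$, which is close to $Na$, so such a point may follow the true drift. We shall show that the outcome is governed by

$$S_M=\sum_{N=1}^M\sqrt N\,V_N .$$

**Remarks.**

1. Stability theory [4], [8] bounds the effect of a given perturbation of the distribution. The closest statistical results known to us concern one fixed problem. Xu and Raginsky [13] bound the Bayes excess risk in smooth parametric families by $O(1/N)$ or $O(N^{-1/2})$, depending on the loss. Yang and Yuan [14] find local minimax gaps for linear objectives, of order $N^{-1/2}$ at nonsmooth points and $1/N$ at ordinary smooth points. Goldenshluger and Zeevi [2] obtain bounded or growing cumulative regret in a bandit problem, according to the local behaviour of independent covariates. In none of these is the current problem selected by the sample used for estimation. We know of no earlier determination of $R_M$ or $R_M^{\rm hom}$.

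2. Several of our tools are borrowed. The fiducial distribution of a location parameter is classical [6], [11]. Exchangeability of the parameter with a posterior draw is used as in [9]. Splitting off a smooth component of a convolution power comes from renewal theory [10], and improving an estimate by taking medians goes back to [5].

3. The positive constants $c,C$ may change from line to line. They depend only on $f$ and $A$, and never on the model, the rule or the horizon.

## 2. AUXILIARY ASSERTIONS AND DEFINITIONS

Put $u_N=Z_N/N$ and $Y_N=(\zeta_j-u_N)_{j\le N}$. Observing $\eta^1,\dots,\eta^N$ is the same as observing $Y_N$ and $m=\xi^N/N=a+u_N$.

By an *equivariant error* we mean a vector $u_N-\vartheta(Y_N,\omega)$ with $\vartheta$ measurable. These are the errors of randomized equivariant estimates. The second moment is least for $\vartheta=\mathsf E[u_N\mid Y_N]$, which gives Pitman's estimate and the value $V_N$. The sequence $V_N$ is nonincreasing, and $V_N\le\sigma^2/N$.

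For $s=1$ let $I=\int f'^2/f$ if $f$ is absolutely continuous, and $I=\infty$ otherwise. Port and Stone [7] proved that

$$NV_N\to1/I,\qquad\text{where } 1/\infty=0. \tag{1}$$

Let $\tilde a_k$ be drawn from the density proportional to $b\mapsto\prod_{j\le k}f(\eta^j-b)$, and put $e_k=\tilde a_k-a$. The joint law of $e_k$ and the noise does not depend on $a$.

**Lemma 1.** The vectors $(\zeta_1,\dots,\zeta_k,e_k)$ and $(\zeta_1-e_k,\dots,\zeta_k-e_k,-e_k)$ have the same law. Moreover, $\mathsf E|e_k|^2=2V_k>0$.

P r o o f. Write $\mathbf f(\zeta)=\prod_{j\le k}f(\zeta_j)$ and $\mathbf f^*(\zeta)=\int\mathbf f(\zeta-t)\,dt$, where $t$ is subtracted from every $\zeta_j$. The function $\mathbf f^*$ is the density of the differences $(\zeta_j-\zeta_1)_{j\ge2}$ evaluated at these differences, and it equals 1 if $k=1$. It is therefore almost surely positive and finite.

The pair $(\zeta,e_k)$ has the density $\mathbf f(\zeta)\mathbf f(\zeta-t)/\mathbf f^*(\zeta)$. The map $(\zeta,t)\mapsto(\zeta-t,-t)$ preserves both this density and Lebesgue measure, which proves the first assertion.

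The same formula shows that, given $Y_k$, the vectors $u_k$ and $u_k-e_k$ are independent and equally distributed. Hence $\mathsf E|e_k|^2=2V_k$. This number is positive because $e_k$ has a density. □

**Lemma 2.** For each $l\ge1$ there is a function $p_l\ge0$, not exceeding the density of $Z_l$ almost everywhere, such that

a) $1-\int p_l\le Ce^{-cl}$;

b) $\int|p_l(y)-p_l(y-t)|\,dy\le C|t|/\sqrt l$ for all $t$;

c) $p_l(y)\le C\,\mathsf P\{|Z_l-y|\le1\}$ for all $y$.

P r o o f. The convolution of $\min(f,1)$ with itself is continuous, not identically zero, and at most $f*f$. Hence $f*f\ge\varepsilon\varphi$ for some $\varepsilon\in(0,1)$ and some probability density $\varphi=\chi^2$, where $\chi$ is smooth and has a support of diameter at most 1.

Group the summands of $Z_l$ in pairs. Then $Z_l$ can be represented as the sum of $J$ independent vectors with density $\varphi$ and a remainder which is independent of them given $J$. Here $J$ is binomial with parameters $\lfloor l/2\rfloor$ and $\varepsilon$. Let $p_l$ be the density of the law of $Z_l$ restricted to $\{J\ge1\}$. Assertion a) follows.

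The score of a sum of $j$ independent vectors with density $\varphi$ is the conditional expectation of the average of their scores. Therefore $\int|\nabla\varphi^{*j}|\le2\|\nabla\chi\|_2/\sqrt j$. Since

$$\mathsf E[J^{-1/2};J\ge1]\le\Big(\mathsf E\frac2{J+1}\Big)^{1/2}\le C/\sqrt l,$$

we obtain b).

Finally, $p_l=\varphi*\lambda$ for a measure $\lambda$. Thus

$$p_l(y)\le(\max\varphi)\,\lambda(y-\operatorname{supp}\varphi)\le(\max\varphi)\int_{|y'-y|\le1}p_l(y')\,dy',$$

which gives c). □

The next lemma replaces the second order expansion that would be available for a smooth density. The Lipschitz property alone would bound its left-hand side only by $\sqrt{2V_k}$.

**Lemma 3.** Let $\phi_y$, $y\in E_s$, be real functions on $E_s$ with $\operatorname{Lip}\phi_y\le1$ and $\operatorname{Lip}(\phi_y-\phi_{y'})\le\Lambda|y-y'|$. Put

$$H(y,t)=\mathsf E[\phi_y(\zeta_1)-\phi_y(\zeta_1-t)].$$

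Then

$$|\mathsf E H(Z_k/\sqrt k,\,e_k)|\le\Lambda\sqrt k\,V_k+C_\Lambda\sqrt{V_k/k},$$

where $C_\Lambda$ depends only on $\Lambda$, $s$ and $\sigma$.

P r o o f. Write $U=Z_k/\sqrt k$, $e=e_k$ and $\tau=\sqrt{V_k}$. Define

$$\psi_{y,t}(\zeta)=\phi_y(\zeta)-\phi_y(\zeta-t),\qquad \hat H(y,t)=\frac1k\sum_{j\le k}\psi_{y,t}(\zeta_j).$$

The assumptions give

$$|\psi_{y,t}|\le|t|,\qquad|\psi_{y,t}-\psi_{y',t'}|\le|t-t'|+\Lambda|t|\,|y-y'|. \tag{2}$$

The substitution of Lemma 1 turns $\hat H(U,e)$ into $-\hat H(U-\sqrt k\,e,\,e)$. By (2),

$$2|\mathsf E\hat H(U,e)|=\big|\mathsf E[\hat H(U,e)-\hat H(U-\sqrt k\,e,e)]\big|\le\Lambda\sqrt k\,\mathsf E|e|^2=2\Lambda\sqrt k\,V_k. \tag{3}$$

It remains to compare $\hat H$ with $H$. For $i=1,2,\dots$ let

$$T_i=\{(y,t):|y|\le i,\ |t|\le i\tau\},\qquad\Gamma_i=\sup_{T_i}\sqrt k\,|\hat H-H|.$$

By (2), the functions $\psi_{y,t}/(i\tau)$ with $(y,t)\in T_i$ are bounded by 1 and include the zero function. Their covering numbers in the supremum norm satisfy $\mathcal N(\varepsilon)\le(C_\Lambda i/\varepsilon)^{2s}$ for $\varepsilon\le2$.

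By Hoeffding's inequality, the empirical process has sub-Gaussian increments with respect to this norm. Dudley's entropy bound [12, Corollary 2.2.5] then bounds the $L^4$ norm of its supremum by an absolute multiple of $\int_0^2\sqrt{\log(1+\mathcal N(\varepsilon))}\,d\varepsilon$. Thus

$$\|\Gamma_i\|_4\le C_\Lambda\,i\tau\sqrt{\log(1+i)} .$$

Consequently $\Gamma=\sup_i\Gamma_i/(i^{3/2}\tau)$ satisfies $\mathsf E\Gamma^4\le C_\Lambda\sum_i i^{-2}\log^2(1+i)<\infty$.

Let $i_*$ be the least $i$ with $(U,e)\in T_i$. Since $\mathsf E|U|^2=\sigma^2$ and $\mathsf E|e|^2=2\tau^2$, we have $\mathsf E i_*^2\le C$. Hölder's inequality gives

$$\sqrt k\,\mathsf E|(\hat H-H)(U,e)|\le\tau\,\mathsf E[i_*^{3/2}\Gamma]\le\tau(\mathsf E i_*^2)^{3/4}\|\Gamma\|_4\le C_\Lambda\tau .$$

Together with (3), this proves the lemma. □

For the lower bounds we need a quantile counterpart of $V_N$. Put $\delta=10^{-4}$. Let $q_N$ be the infimum of those $q>0$ for which some equivariant error $t$, based on $N$ observations, satisfies $\mathsf P\{|t|>q\}\le\delta$.

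**Lemma 4.** For $\gamma\in\{0,\frac12\}$ and every $M$,

$$\sum_{N\le M}N^\gamma V_N\le C\Big(1+\sum_{N\le M}N^\gamma q_N^2\Big).$$

P r o o f. Let $q>q_N$, and take an equivariant estimate whose error exceeds $q$ with probability at most $\delta$. Project it onto the ball of radius $100\sqrt{V_N}$ centred at Pitman's estimate. The result is equivariant, and its error $t$ satisfies $\mathsf E|t|^2\le101^2V_N$.

The ball contains $a$ with probability at least $1-\delta$, and in that case the projection does not increase the error. Hence $\mathsf P\{|t|>q\}\le2\delta$.

Apply this estimate independently to five disjoint blocks of $N$ observations, with errors $t_1,\dots,t_5$, and take the coordinatewise median. In each coordinate, three of the five errors are at least as large in absolute value as the median error. So the squared norm of the median error is at most the sum of $\min(|t_i|^2,|t_j|^2,|t_l|^2)$ over the ten triples. Further,

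$$\min(|t_1|^2,|t_2|^2,|t_3|^2)\le q^2+|t_3|^2\,\mathbf 1\{|t_1|>q,\ |t_2|>q\}.$$

Taking expectations and letting $q\downarrow q_N$, we get

$$V_{5N}\le10q_N^2+40\,\delta^2\,101^2\,V_N\le10q_N^2+V_N/200 .$$

For $N\ge5$ and $k=\lfloor N/5\rfloor$ we have $N^\gamma V_N\le3k^\gamma V_{5k}$, and each $k$ arises from five values of $N$. Therefore

$$\sum_{N\le M}N^\gamma V_N\le C+15\sum_{k\le M}k^\gamma\big(10q_k^2+V_k/200\big).$$

The terms with $V_k$ can be absorbed in the left-hand side. □

Put $K=2\sigma/\sqrt\delta$ and $\Omega_N=\{|u_N|\le K/\sqrt N\}$. By Chebyshev's inequality, $\mathsf P(\Omega_N)\ge1-\delta/4$.

**Lemma 5.** Suppose that either $Q(m)$ is the identity matrix for every $m$, or $s\ge2$ and $Q(m)$ is the orthogonal projection onto $m^\perp$. There are $N_0$ and $c>0$ such that, for $N\ge N_0$ and every statistic $T=T(m,Y_N,\omega)$ with values in $E_s$,

$$\mathsf P_A\big(\Omega_N\cap\{|T-Q(\xi^N/N)\,a|\ge c\,q_N\}\big)\ge c .$$

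P r o o f. We may assume $q_N>0$. Choose closed balls $A_1,A_2$ in the interior of $A$, and $\lambda>0$, such that all eigenvalues of $Q(m_1)+Q(m_2)$ are at least $\lambda$ whenever $m_i\in A_i$. In the second case, small balls around two linearly independent points will do. Define

$$t_m=T(m,Y_N,\omega)-Q(m)(m-u_N),\qquad \pi(m)=\mathsf P\big(\Omega_N\cap\{|t_m|\ge\lambda q_N/4\}\big).$$

For large $N$ we have $m-u_N\in A$ on $\Omega_N$ for all $m\in A_1\cup A_2$. Substitute $m=a+u_N$ in the integral over $a$, with the noise held fixed. This shows that the probability in the lemma, taken with threshold $\lambda q_N/4$, is at least

$$\frac1{\operatorname{vol}A}\int_{A_1\cup A_2}\pi(m)\,dm .$$

Suppose that $\pi(m_1)\le\delta/4$ and $\pi(m_2)\le\delta/4$ for some $m_i\in A_i$. The vector

$$(Q(m_1)+Q(m_2))^{-1}(t_{m_1}+t_{m_2})$$

is an equivariant error. Its norm is at most $q_N/2$ outside an event of probability at most $3\delta/4$. This contradicts the definition of $q_N$. Hence $\pi>\delta/4$ on the whole of $A_1$ or on the whole of $A_2$, and the assertion follows. □

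## 3. STABILITY RESULTS

In this section we consider one stage and omit its index from $g,h,v,\bar x$. The gap caused by using $b$ in place of $a$ at the state $z$ is

$$r(z,b,a)=v(z,a)-h(\bar x(z,b),z,a),\qquad0\le r(z,b,a)\le2|a-b| .$$

We bound its average first at a fixed state, and then at the state reached by the walk.

**Theorem 1.** Let i), ii) hold.

a) For every $z\in E_s$ and $k\ge1$,
$$\mathsf E_A\,r(z,\tilde a_k,a)\le C\sqrt{V_k/k}.$$

b) If $2k\le N\le4k$, then
$$\mathsf E_A\,r(\xi^N,\tilde a_k,a)\le C\big(\sqrt k\,V_k+k^{-3/2}\big).$$

P r o o f. Write $e=e_k$. Fix a compactly supported Lipschitz function $w\ge\mathbf 1_A$. Since $r\ge0$, it suffices to bound the integrals over $a$ with the weight $w$. We decompose

$$r(z,b,a)=\Delta(z,a,b)+\Psi(z,b,b-a),$$

where

$$\Delta(z,a,b)=v(z,a)-v(z,b),\qquad\Psi(z,b,t)=h(\bar x(z,b),z,b)-h(\bar x(z,b),z,b-t).$$

The function $\Delta$ is antisymmetric in $(a,b)$. Also $|\Delta|\le|a-b|$ and $|\Psi|\le|t|$.

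We begin with b). Put $l=N-k$, so that $k\le l\le3k$. Then $\xi^N=Na+Z_k+Z'$, where $Z'$ is distributed as $Z_l$ and is independent of $(Z_k,e)$. By Lemma 2 a), replacing the density of $Z'$ by $p_l$ changes the integral by at most $Ce^{-ck}\le Ck^{-3/2}$. What remains is $J_1+J_2$, where

$$J_1=\mathsf E\iint w(a)\,p_l(y)\,\Delta(Na+Z_k+y,\ a,\ a+e)\,dy\,da,$$

$$J_2=\mathsf E\iint w(a)\,p_l(y)\,\Psi(Na+Z_k+y,\ a+e,\ e)\,dy\,da .$$

In $J_1$, replace $(Z_k,e)$ by $(Z_k-ke,-e)$, as Lemma 1 permits. Then replace $a$ by $a+e$ and $y$ by $y-le$. By antisymmetry,

$$J_1=-\mathsf E\iint w(a+e)\,p_l(y-le)\,\Delta(Na+Z_k+y,\ a,\ a+e)\,dy\,da .$$

Adding the two expressions for $J_1$ and using Lemma 2 b), we get

$$2J_1\le\mathsf E\Big[|e|\iint|w(a)p_l(y)-w(a+e)p_l(y-le)|\,dy\,da\Big]\le C(1+\sqrt l)\,\mathsf E|e|^2\le C\sqrt k\,V_k .$$

In $J_2$, put $b=a+e$ and replace $y$ by $y+Ne$. This gives

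$$J_2=\mathsf E\iint w(b-e)\,p_l(y+Ne)\,\Psi(Nb+Z_k+y,\ b,\ e)\,dy\,db .$$

Changing the weight to $w(b)p_l(y)$ costs at most $C(1+N/\sqrt l)\,\mathsf E|e|^2\le C\sqrt k\,V_k$.

Now fix $b$ and define

$$G_z(t)=g(\bar x(z,b),z,z+b+t)-g(\bar x(z,b),z,z+b),$$

$$\phi_y(t)=\int p_l(z-Nb-\sqrt k\,y)\,G_z(t)\,dz .$$

Each $G_z$ is 1-Lipschitz and vanishes at 0, and $\Psi(z,b,t)=\mathsf E[G_z(\zeta_1)-G_z(\zeta_1-t)]$. By Lemma 2 b) and $l\ge k$, the family $\phi_y$ satisfies the assumptions of Lemma 3 with $\Lambda=C$. In the notation of that lemma,

$$\int p_l(y)\,\Psi(Nb+Z_k+y,b,e)\,dy=H(Z_k/\sqrt k,e).$$

Applying Lemma 3 and integrating against $w(b)$, we obtain $J_2\le C(\sqrt k\,V_k+\sqrt{V_k/k})$. Since $2\sqrt{V_k/k}\le\sqrt k\,V_k+k^{-3/2}$, assertion b) follows.

For a), the state is fixed and there is no integration over $y$. The symmetry of $e$ gives

$$2\,\mathsf E\int w(a)\Delta(z,a,a+e)\,da=\mathsf E\int[w(a)-w(a+e)]\,\Delta(z,a,a+e)\,da\le CV_k .$$

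In the term with $\Psi$, changing $w(b-e)$ to $w(b)$ costs at most $CV_k$. Lemma 3, with $\phi_y=G_z$ for all $y$ and $\Lambda=0$, bounds the rest by $C\sqrt{V_k/k}$. Finally, $V_k\le\sigma\sqrt{V_k/k}$. □

## 4. CONVERGENCE RESULTS

Put $k(1)=1$. For $N\ge2$ let $k(N)$ be the power of two with $2k(N)\le N<4k(N)$. The *fiducial rule* is

$$x^N=\bar x^N(\xi^N,\tilde a_{k(N)}).$$

It solves the original problem with an estimate in place of $a$. The estimate does not depend on the model, on $A$ or on $M$.

**Theorem 2.** Let $f$ and $A$ be as in Section 1.

a) In every model the fiducial rule satisfies $\mathsf E_AD_M\le C(1+S_M)$ for all $M$.

b) There is a model in which every rule satisfies, for all $M$,
$$\mathsf P_A\{D_M\ge cS_M-C\}\ge c .$$
If $s\ge2$, this model can be chosen homogeneous.

Consequently $1+R_M\asymp1+S_M$ for every $s$, and $1+R_M^{\rm hom}\asymp1+S_M$ for $s\ge2$.

P r o o f. We have $\mathsf E_Ad_1\le2\mathsf E|e_1|\le C$. For $N\ge2$, Theorem 1 b) and the monotonicity of $V$ give

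$$\mathsf E_Ad_N\le C\big(\sqrt N\,V_{\lceil N/4\rceil}+N^{-3/2}\big).$$

Summing over $N$ proves a).

For b), let $n=s$ and let every feasible set be the closed unit ball. We define the rewards for $|x|\le1$, and extend them by projecting $x$ onto the ball. We shall use the following fact. If $|y|\le\kappa$, the optimality gap of a point $x$ for the objective $\langle x,y\rangle-\frac\kappa2|x|^2$ on the ball equals

$$\frac{|\kappa x-y|^2}{2\kappa}. \tag{4}$$

Consider first the model

$$g^N(x,z,z')=\Big\langle x,\ z'-z-\frac zN\Big\rangle-\frac K{2\sqrt N}|x|^2. \tag{5}$$

Here $\kappa=K/\sqrt N$ and $y=a-\xi^N/N=-u_N$, so (4) applies on $\Omega_N$. It gives $d_N=|T-a|^2/(2\kappa)$, where $T=\xi^N/N+\kappa x^N$ is a statistic. By Lemma 5, there is $c_1>0$ such that

$$\mathsf P_A\{d_N\ge c_1\sqrt N\,q_N^2\}\ge c\qquad(N\ge N_0). \tag{6}$$

Now let $s\ge2$. Let $Q(z)$ be the projection onto $z^\perp$, and let $\beta=\max_A|a|$. Consider the homogeneous model

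$$g(x,z,z')=\min(1,|z|)\,\langle x,\,Q(z)(z'-z)\rangle-\frac{\kappa(z)}2|x|^2,\qquad\kappa(z)=K\sqrt{\frac{1+\beta}{1+|z|}}. \tag{7}$$

The factor $\min(1,|z|)$ makes $g$ continuous at $z=0$.

Let $a\in A$ and let $N$ be large. On $\Omega_N$ we have $|\xi^N|\ge\max(1,cN)$ and $1+|\xi^N|\le(1+\beta)N$. Hence

$$K/\sqrt N\le\kappa(\xi^N)\le C/\sqrt N .$$

Since $Q(\xi^N)\xi^N=0$, the vector $y=Q(\xi^N)a=-Q(\xi^N)u_N$ has norm at most $K/\sqrt N$. So (4) applies again. Lemma 5 with $T=\kappa(\xi^N)x^N$ shows that (6) holds for this model too.

In either model put $b_N=c_1\sqrt N\,q_N^2$ and $B_M=\sum_{N_0\le N\le M}b_N$. The random variable

$$\sum_{N_0\le N\le M}b_N\mathbf 1\{d_N\ge b_N\}$$

is at most $\min(D_M,B_M)$, and by (6) its mean is at least $cB_M$. It is therefore at least $cB_M/2$ with probability at least $c/2$. Lemma 4 gives $B_M\ge cS_M-C$, and b) follows. □

Model (5) compares $\xi^N$ with the time $N$, and model (7) uses the direction of $\xi^N$. A homogeneous model on the line can do neither, and the answer changes.

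**Theorem 3.** Let $s=1$. In every homogeneous model the fiducial rule satisfies

$$\mathsf E_AD_M\le C\Big(1+\sum_{j\ge0:\ 2^j\le M}\sqrt{2^jV_{2^j}}\Big)\le C\log(2M). \tag{8}$$

There is a homogeneous model in which every rule satisfies $\mathsf E_AD_M\ge c\sum_{N\le M}V_N-C$. Consequently, as $M\to\infty$,

$$R_M^{\rm hom}\asymp\log M\quad\text{if } I<\infty,\qquad R_M^{\rm hom}=o(\log M)\quad\text{if } I=\infty .$$

P r o o f. Put $\alpha=\min_A|a|>0$ and $\beta=\max_A|a|$. We first show that

$$\sum_{l\ge1}p_l(y-la)\le C\qquad(y\in E_1,\ a\in A). \tag{9}$$

By Lemma 2 c), the sum is at most $C$ times the expected number of visits of the walk $la+Z_l$ to $[y-1,y+1]$. By the strong Markov property at the first visit, this number is at most

$$\sum_{l\ge0}\mathsf P\{|la+Z_l|\le2\}\le1+\frac4\alpha+\sum_{l\ge1}\mathsf P\{|Z_l|\ge\alpha l/2\}.$$

The last series converges by the Hsu–Robbins theorem [3], which applies to centred i.i.d. summands with finite variance. This proves (9).

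Fix a power of two $k$ and consider the stages $2k\le N<4k$. All of them use $\tilde a_k$ and, by homogeneity, the same function $r$. Put $L=(4\beta+1)k$.

If $|\xi^N|>L$, then $|Z_N|>k$. By the Cauchy–Schwarz and Chebyshev inequalities, these events contribute at most

$$\sum_{2k\le N<4k}2\sqrt{2V_k}\,\frac{\sigma\sqrt N}k\le C\sqrt{kV_k}.$$

For the remaining part, condition on $a$, $\zeta_1,\dots,\zeta_k$ and $\tilde a_k$. With $l=N-k$, the conditional law of $\xi^N$ is the sum of the measure $p_l(z-\xi^k-la)\,dz$ and a measure of mass at most $Ce^{-ck}$. The latter measures contribute at most $Cke^{-ck}\sqrt{V_k}\le C\sqrt{kV_k}$. By (9) and Theorem 1 a), the former contribute at most

$$C\int_{-L}^{L}\mathsf E_A\,r(z,\tilde a_k,a)\,dz\le CL\sqrt{V_k/k}\le C\sqrt{kV_k}.$$

Summing over $k$ and using $kV_k\le\sigma^2$ proves (8).

For the lower bound take $X=[-1,1]$ and $g(x,z,z')=x(z'-z)-\frac\beta2x^2$. By (4), $d_N=(\beta x^N-a)^2/(2\beta)$. Lemma 5 gives $\mathsf E_Ad_N\ge cq_N^2$ for $N\ge N_0$, and Lemma 4 with $\gamma=0$ completes the bound. The last assertion follows from (1). □

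For general models on the line, the leading term can be computed.

**Theorem 4.** If $s=1$, then

$$\lim_{M\to\infty}\frac{R_M}{\sqrt M}=\sqrt{\frac8\pi}\,\Big(\sigma-\sqrt{\sigma^2-1/I}\Big).$$

P r o o f. If $I=\infty$, then $S_M=o(\sqrt M)$ by (1), and Theorem 2 applies. Let $I<\infty$. Write $u=u_N$, $\hat u=\mathsf E[u\mid Y_N]$ and $\sigma_0^2=\sigma^2-1/I$.

Let $\lambda=-f'/f$ and $L_N=\sum_{j\le N}\lambda(\zeta_j)$. Integration by parts gives $\mathsf E\lambda(\zeta_1)=0$ and $\mathsf E\,\zeta_1\lambda(\zeta_1)=1$. Integration along the direction $(1,\dots,1)$ gives $\mathsf E[L_N\mid Y_N]=0$. Hence $\mathsf E[(u-\hat u)L_N]=1$, and by (1)

$$\mathsf E\Big(\sqrt N(u-\hat u)-\frac{L_N}{I\sqrt N}\Big)^2=NV_N-\frac1I\to0 .$$

The variance of $\zeta_1-\lambda(\zeta_1)/I$ is $\sigma_0^2$. So $\sqrt N u$ and $\sqrt N\hat u$ converge in law to $\sigma W$ and $\sigma_0W$, where $W$ is standard normal. Their second moments are bounded, so the convergence also holds in the Kantorovich metric. It follows that

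$$\mathsf E\Phi(u)-\mathsf E\Phi(\hat u)\le\frac{\sqrt{2/\pi}\,(\sigma-\sigma_0)+o(1)}{\sqrt N} \tag{10}$$

uniformly over 1-Lipschitz functions $\Phi$, with equality for $\Phi(t)=|t|$.

In both bounds below we substitute $m=a+u$, and then replace $\mathbf 1_A(m-u)$ by $\mathbf 1_A(m)$. These indicators differ on a set of length at most $2|u|$. If $d_N\le2|u|+2|\hat u|$, the replacement therefore changes $\mathsf E_Ad_N$ by $O(1/N)$.

For the lower bound take $X=[-1,1]$ and $g^N=x(z'-z-z/N)$. Then $d_N=|u|+x^Nu\le2|u|$. For fixed $m$ the decision is a function of $(Y_N,\omega)$, so $\mathsf E[x^Nu]=\mathsf E[x^N\hat u]\ge-\mathsf E|\hat u|$. Thus every rule satisfies

$$\mathsf E_Ad_N\ge\mathsf E|u|-\mathsf E|\hat u|-C/N .$$

For the upper bound take any model and substitute Pitman's estimate $m-\hat u$ for $a$. Then $d_N\le2|u-\hat u|$. Fix $m$ and put $z=Nm$.

The derivative of $h^N(x,z,\cdot)$ is bounded by 1 and has Lipschitz constant at most $\int|f'|\le\sqrt I$. Hence

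$$|h^N(x,z,m-t)-\ell_x(t)|\le Ct^2,$$

where $\ell_x$ is affine with slope in $[-1,1]$. The function $\Phi=\sup_{x\in X^N(z)}\ell_x$ is 1-Lipschitz, and $v^N(z,m-u)\le\Phi(u)+Cu^2$.

The decision $\hat x=\bar x^N(z,m-\hat u)$ depends only on $Y_N$, and $\ell_{\hat x}(\hat u)\ge\Phi(\hat u)-C\hat u^2$. Therefore

$$\mathsf E\,h^N(\hat x,z,m-u)\ge\mathsf E\,\ell_{\hat x}(\hat u)-C/N\ge\mathsf E\Phi(\hat u)-C/N .$$

So the expected gap for fixed $m$ is at most $\mathsf E\Phi(u)-\mathsf E\Phi(\hat u)+C/N$. This expression through a Jensen gap is of the kind used for linear objectives in [14, Lemma 3.1].

It remains to apply (10) in both bounds and to use $\sum_{N\le M}N^{-1/2}\sim2\sqrt M$. □

## 5. APPLICATIONS TO TOTAL LOSSES, OPTIMAL SOLUTIONS AND GAMMA NOISE

Corollary 1 of [4] concerns time averages. We can now decide when the total gap $D_\infty=\sum_Nd_N$ is finite.

**Corollary 1.** The following assertions are equivalent.

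a) $\sum_N\sqrt N\,V_N<\infty$.

b) In every model the fiducial rule has $\mathsf ED_\infty<\infty$ for Lebesgue almost every $a$.

c) In every model some rule has $D_\infty<\infty$ almost surely for almost every $a$.

If $s\ge2$, the equivalence remains true when b) and c) are restricted to homogeneous models.

P r o o f. Cover $E_s\setminus\{0\}$ by countably many balls $A$. Theorem 2 a) then shows that a) implies b). Clearly b) implies c). If a) fails, Theorem 2 b) gives a model in which $\mathsf P_A\{D_\infty=\infty\}\ge c$ for every rule, so c) fails. □

Recall from [4] that a function is strongly concave with parameter $\rho$ if it remains concave after $\rho|x|^2$ is added to it.

**Corollary 2.** Fix $\rho>0$. Restrict attention to models in which every $X^N(z)$ is convex and $g^N(\cdot,z,z')$ is strongly concave on it with parameter $\rho$. Then Theorems 2 and 3 and Corollary 1 remain true with $D_M$ replaced by

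$$\rho\sum_{N\le M}|x^N-\bar x^N(\xi^N,a)|^2 .$$

P r o o f. Lemma 6 of [4] gives $\rho|x^N-\bar x^N(\xi^N,a)|^2\le2d_N$, so the upper bounds carry over.

In the three quadratic models used for the lower bounds, introduce the variable $x'=\sqrt{\kappa/(2\rho)}\,x$. The rescaled models satisfy i), ii) and are strongly concave with parameter $\rho$. Homogeneity is preserved. Whenever (4) applies, the gap equals $\rho$ times the squared distance of $x'$ from the optimal solution. The proofs of the lower bounds used the gap only in that case. □

**Corollary 3.** Let the coordinates of $\zeta_1$ be independent centred gamma variables with shape $\theta>0$, $\theta\ne2$. As $M\to\infty$, the orders of growth are as follows.

| Shape | Bound $\sum_{N\le M}\sqrt{V_N}$ from [4] | $R_M$ for all $s$, and $R_M^{\rm hom}$ for $s\ge2$ | $R_M^{\rm hom}$ for $s=1$ |
|---|---|---|---|
| $\theta<1$ | bounded | bounded | bounded |
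| $\theta=1$ | $\log M$ | bounded | bounded |
| $1<\theta<4/3$ | $M^{1-1/\theta}$ | bounded | bounded |
| $\theta=4/3$ | $M^{1/4}$ | $\log M$ | bounded |
| $4/3<\theta<2$ | $M^{1-1/\theta}$ | $M^{3/2-2/\theta}$ | bounded |
| $\theta>2$ | $\sqrt M$ | $\sqrt M$ | $\log M$ |

For $\theta=2$ the quantity $R_M$ is unbounded.

P r o o f. By independence, $V_N$ is $s$ times its one-dimensional value. For $\theta>2$ the Fisher information is finite, so $V_N\asymp1/N$ by (1).

Let $\theta<2$. The minimum of $N$ uncentred gamma variables has second moment at most $CN^{-2/\theta}$. Hence $V_N\le CN^{-2/\theta}$. For $0<t\le\frac12$, the squared Hellinger distance between the gamma density and its shift by $t$ is at most

$$C\int_0^{2t}y^{\theta-1}dy+Ct^2\int_t^\infty(y^{\theta-3}+y^{\theta-1})e^{-cy}dy\le Ct^\theta .$$

Le Cam's two-point bound with $t=cN^{-1/\theta}$ gives $V_N\ge cN^{-2/\theta}$. The table now follows from Theorems 2 and 3.

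For $\theta=2$ the same integral is at most $Ct^{3/2}$. Thus $V_N\ge cN^{-4/3}$, and $S_M\to\infty$. □

**Remark.** The choice of the estimate matters. If the sample average $\xi^N/N$ is substituted in model (5), the decision is $x^N=0$. By (4) and the central limit theorem, the expected total gap is then at least $c\sqrt M$ for every density $f$. This includes the exponential density, for which the fiducial rule has a bounded total gap.

## 6. CONCLUSION

For the sequences of stochastic programs introduced in [4], we have determined the order of the drift-averaged loss for every known noise density with finite variance. One substitution rule attains this order in the worst case over models. A state that carries information about the drift makes the worst-case loss as large as $\sum\sqrt N\,V_N$. For homogeneous problems this is so in every dimension above one, while in dimension one the loss is at most logarithmic.

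The bounds are averages over the drift, and they make no claim about a prescribed value of it. Their constants depend on $f$ and $A$. For homogeneous models on the line with infinite Fisher information, Theorem 3 gives upper and lower bounds that need not match. We have not treated an unknown density, or constraints that depend on the drift itself, such as chance constraints.
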